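\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\AlgI}{\textup{\textsf{ClipMdp1}}}
\newcommand{\AlgII}{\textup{\textsf{ClipMdp2}}}

\title{\bfseries A Short Proof of the Quantum Speedup for\\ Reinforcement Learning with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Sundaram, Kothari, Kapoor and Roetteler proved that a quantum algorithm can approximate an optimal policy, the optimal value function and the optimal $Q$-function of a discounted Markov decision process with $\widetilde O(SA(\Gamma^{1.5}/\eps+\Gamma^2))$ queries to a generative model, where $\Gamma$ is the effective horizon. We give a short proof whose only quantum ingredient is amplitude estimation. The algorithm is value iteration with its steps clipped to a geometrically shrinking length. Clipping stops estimation errors from accumulating in the Bellman residual, so the greedy policy of the last iterate is already good enough. This eliminates the monotonicity technique, the estimation of variances, and the induction over error-halving epochs. The same idea recovers their second algorithm and removes the $\Gamma^2$ term for $\eps\le\sqrt\Gamma$. We also prove their quantum lower bound for values and policies directly, and show that the stronger one they state for the $Q$-function fails when there are many actions.
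\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes an agent that collects rewards while moving through a random environment. When the environment can be simulated, the natural cost of learning to act well is the number of calls to the simulator.

A quantum computer can call a simulator in superposition. Wang et al.~\cite{WSK} showed that this improves the dependence of the cost on both the accuracy and the horizon quadratically. In this paper we prove their theorem with a simpler algorithm and a much shorter analysis.

\subsection{Problem Setup}

An MDP $M=(\Ss,\As,p,r,\gamma)$ has $S$ states, $A$ actions and a discount factor $\gamma\in[0,1)$. Playing action $a$ in state $s$ earns $r[s,a]\in[0,1]$ and leads to $s'$ with probability $p(s'|s,a)$. Put $\Gamma=(1-\gamma)^{-1}$. For a policy $\pi:\Ss\to\As$, let
\[
q^\pi[s,a]=\E\sum_{t\ge0}\gamma^t r[s_t,a_t],\qquad v^\pi[s]=q^\pi[s,\pi[s]],
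\]
where the trajectory starts at $(s,a)$ and then follows $\pi$. An optimal policy $\pi^*$ maximizes all these numbers at once, and its functions are written $q^*$ and $v^*$.

Everything except $p$ is known. We access $p$ through the oracle of Section~\ref{sec:quantum} and count queries to it.

\subsection{Main Results}

The main theorem of \cite{WSK}, stated there as Theorems~4 and~5, is the following. For $\eps\in(0,\sqrt\Gamma]$ and $\delta\in(0,1)$, a quantum algorithm outputs $\hat v,\hat\pi,\hat q$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
v^*-\eps\le\hat v\le v^{\hat\pi}\le v^*
\qquad\text{and}\qquad
q^*-\eps\le\hat q\le q^{\hat\pi}\le q^*,
\end{equation}
and it makes $O(SA(\Gamma^{1.5}/\eps+\Gamma^2)\log^4(\Gamma/\eps)\log(SA\Gamma/\delta))$ queries.

We prove this statement in full, with $\log^3$ in place of $\log^4$. The whole proof is in Sections~\ref{sec:est} and~\ref{sec:main}. The later sections prove the supplementary results in Table~\ref{tab:results}, and the main proof does not use them.

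\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
Goal & Quantum queries & Range & In \cite{WSK} & Here\\
\midrule
$q^*,v^*,\pi^*$ & $\widetilde O(SA(\Gamma^{1.5}/\eps+\Gamma^2))$ & $\eps\le\sqrt\Gamma$ & Thms.~4, 5 & Thms.~\ref{thm:correct}, \ref{thm:cost}\\
\midrule
$q^*,v^*,\pi^*$ & $\widetilde O(SA\Gamma^{1.5}/\eps)$ & $\eps\le\sqrt\Gamma$ & for $\eps=O(1/\sqrt\Gamma)$ & Thm.~\ref{thm:range}\\
$v^*,\pi^*$ & $\widetilde O(S\sqrt A\,\Gamma^3/\eps)$ & $\eps\le\Gamma$ & Thms.~6, 7 & Thm.~\ref{thm:second}\\
each of the three & $\Omega(S\sqrt A\,\Gamma^{1.5}/\eps)$ & $\eps<\Gamma/4$ & Thm.~8 & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{The first row is the main theorem. The bound $\Omega(SA\Gamma^{1.5}/\eps)$ stated for $q^*$ in \cite{WSK} is omitted because it is false for large $A$; see Section~\ref{sec:lower}.}
\label{tab:results}
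\end{table}

\subsection{Technical Overview}

\paragraph{The earlier proof.}
The greedy policy of an $\eps$-accurate value function can lose about $\Gamma\eps$ \cite{SY}. Following \cite{SWW}, Wang et al.\ avoid this loss by the monotonicity technique. Each estimate is lowered by its error bar, and the policy changes only at states whose value does not drop. To reach $\Gamma^{1.5}$, the error bars must scale with unknown standard deviations. These are therefore estimated too, inflated, and passed to a mean estimator that needs a variance bound. An induction over epochs then carries all these errors through a comparison with $q^*$.

\paragraph{Clipping.}
We control the Bellman residual instead of the distance to $q^*$. If each step of ordinary value iteration errs by $\eta$, the iterates can oscillate and the residual can grow to about $\Gamma\eta$. We forbid any entry to move by more than $\beta^t$ at step $t$, where $\beta=(1+\gamma)/2$. An observation about two intervals (Lemma~\ref{lem:clip}) shows that the final residual is then essentially the error of a \emph{single} step, entry by entry.

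So the last iterate is the exact optimal $Q$-function for slightly different rewards, and it remains to check that this change of rewards barely affects any policy. The errors may have either sign, and the algorithm never needs to know their size. This is why monotonicity and variance estimation both disappear.

\paragraph{What we keep.}
As in \cite{SWW,WSK}, an accurate estimate at an anchor $w$ is reused for many steps, and a total-variance bound supplies the exponent $1.5$. Both become easier. Clipping bounds the distance to the anchor by construction, so no induction over epochs is needed. The variance bound is a telescoping sum, applied once, to the output.

The result is Algorithm~\ref{alg:one}. There $\Est_n(u)$ estimates the expected next-state value of $u$ for every state--action pair (Lemma~\ref{lem:est}), and the other notation is defined in Section~\ref{sec:prelim}.

\begin{algorithm}[ht]
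\caption{$\AlgI(M,\eps,\delta)$, for $0<\eps\le\sqrt\Gamma$}
\label{alg:one}
\begin{algorithmic}[1]
\STATE $n\gets20\Gamma$, \ $N\gets20\Gamma^{1.5}/\eps$, \ $L\gets\lceil2\Gamma\ln N\rceil$, \ $f\gets\delta/(2L)$, \ $q_0\gets0$, \ $v_0\gets0$
\FOR{$t=0,\dots,L-1$}
\STATE \textbf{if} $\lceil\Gamma\rceil$ divides $t$ \textbf{then} $w\gets v_t$, \ $x\gets\Est_N(w)$
\STATE $z_t\gets r+\gamma\,(x+\Est_n(v_t-w))$
\STATE $q_{t+1}\gets\clip(z_t;\,q_t,\beta^t)$, \ $v_{t+1}\gets v(q_{t+1})$
\ENDFOR
\STATE \textbf{output} $\hat q=q_L-\eps/2$, \ $\hat v=v_L-\eps/2$, \ $\hat\pi=\pi(q_L)$
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

The design of \cite{WSK} has been carried over to finite horizons \cite{ADL,LHA}. The mean estimators of Hamoudi \cite{Ham} and of Kothari and O'Donnell \cite{KO} need no variance bound, but substituting them into that design does not remove variance estimation, since the downward shift must still be computed. For example, Doriguello \cite{Dor}, who improves the second upper bound of \cite{WSK} to $\widetilde O(S\sqrt A\,\Gamma^{2.5}/\eps)$, uses \cite{KO} together with monotonicity and separate variance estimates. We use neither estimator. Our Lemma~\ref{lem:est} is the dyadic decomposition of Heinrich \cite{Hei} and Montanaro \cite{Mon}, centered at the value of the current state.

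On the classical side, the closest works are the truncated value iteration of Jin, Karmarkar, Sidford and Wang \cite{JKSW} and the slow updates of Chen, Lu and Zhang \cite{CLZ}. Both limit the step length so that differences of iterates are cheap to estimate, and both keep one-sided estimates to certify the policy. Small residuals have also been obtained by Halpern-type iterations \cite{LBC,Lee} and with clipped stochastic differences \cite{Dia}. What we believe to be new is Lemma~\ref{lem:clip} and its use in place of monotonicity.

Proposition~\ref{prop:var} is a form of the total-variance bound of \cite{AMK}. The fact that a Bellman supersolution obeys such a bound along every policy is also used in \cite{CLZ}. Bounding errors by the variance of the algorithm's own output is familiar from model-based analyses such as \cite{ZC}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

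The norm $\norm\cdot$ is the maximum norm. Inequalities, absolute values and powers of vectors are entrywise, and a scalar stands for a constant vector when needed. Logarithms inside $O(\cdot)$ are taken to be at least $1$. We put
\[
\beta=\frac{1+\gamma}2=1-\frac1{2\Gamma},\qquad
\clip(z;y,c)=\min\{\max\{z,\,y-c\},\,y+c\}.
\]
Thus $\clip$ replaces each $z[i]$ by the nearest point of the interval $[y[i]-c,\,y[i]+c]$.

\subsection{MDP Preliminaries}

For $q\in\mathbb R^{SA}$, let $v(q)[s]=\max_a q[s,a]$, and let $\pi(q)$ be a policy attaining these maxima. Recall that $v^*=v(q^*)$. For $u\in\mathbb R^S$, with $s'\sim p(\cdot|s,a)$, define
\[
(Pu)[s,a]=\E\,u[s'],\qquad (P^\pi q)[s,a]=\E\,q[s',\pi[s']],\qquad \T q=r+\gamma Pv(q).
\]
Since $\norm{v(q)-v(q')}\le\norm{q-q'}$, the Bellman operator $\T$ is a $\gamma$-contraction. The matrix $R^\pi=(I-\gamma P^\pi)^{-1}$ acts by $(R^\pi g)[s,a]=\E\sum_t\gamma^t g[s_t,a_t]$. It is nonnegative, its rows sum to $\Gamma$, and $R^\pi r=q^\pi$.

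In place of a standard deviation we use the root-mean-square jump
\[
\rho(u)[s,a]=\big(\E\,(u[s']-u[s])^2\big)^{1/2}.
\]
It satisfies $\rho(u+u')\le\rho(u)+\rho(u')$ and $\rho(u)\le2\norm u$.

\subsection{Quantum Preliminaries}\label{sec:quantum}

The quantum generative model is a unitary $\G$ with
\[
\G\ket{s,a}\ket0\ket0=\ket{s,a}\sum_{s'}\sqrt{p(s'|s,a)}\,\ket{s'}\ket{\psi_{s',s,a}},
\]
where the last register holds arbitrary unit vectors. A query is a possibly controlled use of $\G$ or $\G^{-1}$. As in \cite{WSK}, we ignore rounding in computations on known numbers.

\section{Analysis of Quantum Algorithms}

\subsection{Quantum Mean Estimation}\label{sec:est}

The main proof imports one result.

\begin{thm}[Amplitude estimation \cite{BHMT}]\label{thm:ae}
Fix $(s,a)$ and a known function $Y:\Ss\to[0,b]$, and let $\mu=(PY)[s,a]$. For $m\ge1$ and $f\in(0,1)$, one can estimate $\mu$ to within $\sqrt{b\mu}/m+b/m^2$, with probability at least $1-f$, using $O(m\log(1/f))$ queries.
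\end{thm}

This is Theorem~12 of \cite{BHMT}, applied to a qubit rotated so that it reads $1$ with probability $Y[s']/b$, followed by taking the median of $O(\log(1/f))$ runs.

\begin{lem}\label{lem:est}
Given $u\in\mathbb R^S$, $n\ge1$ and $f\in(0,1)$, one can compute a vector $\Est_n(u)\in\mathbb R^{SA}$ such that, with probability at least $1-f$,
\begin{equation}\label{eq:est}
|\Est_n(u)-Pu|\le\frac{\rho(u)}n+\frac{\norm u}{n^2}\le\frac{3\norm u}n,
\end{equation}
using $O(SA\,n\log^{1.5}(n)\log(SA\log(n)/f))$ queries.
\end{lem}

\begin{proof}
Assume $u\ne0$, fix $(s,a)$, and let $X=u[s']-u[s]$. It suffices to estimate $\E X$. Put $b_j=2^{1-j}\norm u$ and $J=\lceil\log_2(4n^2)\rceil$. For $0\le j<J$, let $Y_j^\pm$ equal $|X|$ if $b_{j+1}<\pm X\le b_j$, and $0$ otherwise. Since $|X|\le b_0$,
\[
\Big|X-\sum_j(Y_j^+-Y_j^-)\Big|\le b_J\le\frac{\norm u}{2n^2},\qquad
b_jY_j^\pm\le2(Y_j^\pm)^2,\qquad
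\sum_{j,\pm}(Y_j^\pm)^2\le X^2.
\]
Estimate the $2J$ means $\E Y_j^\pm$ by Theorem~\ref{thm:ae}, with $m=4n\sqrt J$ and failure probability $f/(2JSA)$, and take their signed sum. By Cauchy--Schwarz, its error is at most
\[
\sum_{j,\pm}\bigg(\frac{\sqrt{2\,\E(Y_j^\pm)^2}}m+\frac{b_j}{m^2}\bigg)+b_J
\le\frac{2\sqrt{J\,\E X^2}}m+\frac{8\norm u}{m^2}+\frac{\norm u}{2n^2}
\le\frac{\rho(u)[s,a]}n+\frac{\norm u}{n^2}.
\]
A union bound and a query count over the $2JSA$ estimates finish the proof.
\end{proof}

\subsection{Analysis of \AlgI}\label{sec:main}

The following deterministic lemma is the key step. The vector $\xi$ appears only in its hypothesis and conclusion, and the iteration does not use it.

\begin{lem}[Clipping]\label{lem:clip}
Let $F:\mathbb R^d\to\mathbb R^d$ be a $\gamma$-contraction with $\norm{F(0)}\le1$, and let $\xi\in\mathbb R^d$ be nonnegative. Suppose that $y_0=0$ and that, for $0\le t<L$,
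\[
y_{t+1}=\clip(z_t;y_t,\beta^t),\qquad |z_t-F(y_t)|\le\xi+\beta^t.
\]
Then $|F(y_t)-y_t|\le\xi+2\beta^t$ for $0\le t\le L$.
\end{lem}

\begin{proof}
The claim holds for $t=0$. Assume it for some $t<L$ and fix an entry $i$. Let $I$ be the closed interval of radius $\beta^t$ about $y_t[i]$, and $I'$ the one of radius $\xi[i]+\beta^t$ about $F(y_t)[i]$. The claim for $t$ says that they share a point. Now $y_{t+1}[i]$ is the point of $I$ nearest to $z_t[i]$, so it lies between $z_t[i]$ and that shared point. Both are in $I'$, hence so is $y_{t+1}[i]$. Therefore
\[
|F(y_{t+1})-y_{t+1}|\le\norm{F(y_{t+1})-F(y_t)}+|F(y_t)-y_{t+1}|
\le\gamma\beta^t+\xi+\beta^t=\xi+2\beta^{t+1}.\qedhere
\]
\end{proof}

We apply it to bound the residual of the last iterate.

\begin{prop}\label{prop:res}
In \AlgI, $\norm{v_L}\le2\Gamma$, and with probability at least $1-\delta$,
\[
|\T q_L-q_L|\le(\rho(v_L)+3)/N.
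\]
\end{prop}

\begin{proof}
Clipping gives $\norm{v_t-v_k}\le\sum_{i\ge k}\beta^i=2\Gamma\beta^k$ whenever $k\le t$. In particular $\norm{v_t}\le2\Gamma$ for all $t$.

There are at most $2L$ calls to $\Est$, and each fails with probability at most $f$ given the past. So with probability at least $1-\delta$ they all satisfy \eqref{eq:est}, which we now assume.

At step $t$ the anchor is $w=v_k$ with $0\le t-k<\Gamma$. Then $\beta^{t-k}\ge1-(t-k)/(2\Gamma)\ge1/2$, so both $v_t$ and $v_L$ are within $4\Gamma\beta^t$ of $w$. Hence $\rho(w)\le\rho(v_L)+8\Gamma\beta^t$. Since $\eps\le\sqrt\Gamma$, we have $N\ge n=20\Gamma$, and so
\begin{equation}\label{eq:step}
|z_t-\T q_t|\le\frac{\rho(w)}N+\frac{2\Gamma}{N^2}+\frac{3\norm{v_t-w}}n
\le\frac{\rho(v_L)+1}N+\frac25\beta^t+\frac35\beta^t.
\end{equation}
Apply Lemma~\ref{lem:clip} to the completed run, with $F=\T$ and $\xi=(\rho(v_L)+1)/N$, and use $\beta^L\le e^{-L/(2\Gamma)}\le1/N$.
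\end{proof}

Next we show that a residual of this shape has little effect on any policy.

\begin{prop}\label{prop:var}
Suppose that $\T q\le q+1$ and that $u=v(q)$ satisfies $\norm u\le2\Gamma$. Then $R^\pi\rho(u)\le7\Gamma^{1.5}$ for every policy $\pi$.
\end{prop}

\begin{proof}
We have $\gamma Pu\le\T q\le q+1$ and $(1-\gamma)Pu\le2$, so $(Pu)[s,a]-u[s]\le3$ for all $(s,a)$. Let $h=2\Gamma-u$. Its entries lie in $[0,4\Gamma]$, so $(1-\gamma)Ph^2\le16\Gamma$. Expanding the square in $\rho(u)^2=\rho(h)^2$ gives
\begin{align*}
\rho(u)^2[s,a]&=(Ph^2)[s,a]-h[s]^2+2h[s]\big((Pu)[s,a]-u[s]\big)\\
&\le\gamma(Ph^2)[s,a]-h[s]^2+40\Gamma.
\end{align*}
Evaluate this at $(s_t,a_t)$, multiply by $\gamma^t$, take expectations and sum over $t$. The terms in $h$ telescope to $-h[s_0]^2\le0$, so $R^\pi(\rho(u)^2)\le40\Gamma^2$. Cauchy--Schwarz gives $R^\pi\rho(u)\le\sqrt{\Gamma\cdot40\Gamma^2}\le7\Gamma^{1.5}$.
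\end{proof}

\begin{thm}[Correctness of \AlgI]\label{thm:correct}
With probability at least $1-\delta$, the outputs of \AlgI\ satisfy \eqref{eq:goal}.
\end{thm}

\begin{proof}
Assume the bound of Proposition~\ref{prop:res}, and put $e=\T q_L-q_L$. Then $|e|\le(4\Gamma+3)/N\le1$, so Proposition~\ref{prop:var} applies to $q_L$. For every policy $\pi$ it gives
\[
|R^\pi e|\le(7\Gamma^{1.5}+3\Gamma)/N\le\eps/2.
\]
Also $(I-\gamma P^\pi)q_L\ge q_L-\gamma Pv_L=r-e$, with equality for the greedy policy $\hat\pi$. Multiplying by $R^\pi$ gives $q_L\ge q^\pi-R^\pi e$, again with equality for $\hat\pi$. Taking $\pi=\pi^*$ and $\pi=\hat\pi$, we get
\[
q^*-\eps/2\le q_L\le q^{\hat\pi}+\eps/2,
\]
that is, $q^*-\eps\le\hat q\le q^{\hat\pi}$. Since $\hat v[s]=\max_a\hat q[s,a]=\hat q[s,\hat\pi[s]]$, it follows that $v^*-\eps\le\hat v\le v^{\hat\pi}$. The last two inequalities in \eqref{eq:goal}, $v^{\hat\pi}\le v^*$ and $q^{\hat\pi}\le q^*$, hold for any policy.
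\end{proof}

\begin{thm}[Complexity of \AlgI]\label{thm:cost}
The number of queries made by \AlgI\ is
\[
O\big(SA(\Gamma^{1.5}/\eps+\Gamma^2)\log^3(\Gamma/\eps)\log(SA\Gamma/\delta)\big).
\]
\end{thm}

\begin{proof}
Let $\ell=\ln N$. Since $\sqrt\Gamma\le\Gamma/\eps$, we have $\ell=O(\log(\Gamma/\eps))$. There are $O(\ell)$ calls to $\Est_N$ and $O(\Gamma\ell)$ calls to $\Est_n$. By Lemma~\ref{lem:est} they cost $O(SA(N+\Gamma n)\,\ell^{2.5}\log(SA\Gamma\ell/\delta))$ queries in total, and $\log\ell=O(\sqrt\ell)$.
\end{proof}

This completes the proof of the main theorem.

\subsection{Removing the $\Gamma^2$ Term}

The $\Gamma^2$ term comes from estimating $P(v_t-w)$ afresh at each step. Chen, Lu and Zhang \cite{CLZ} save classical samples by splitting such a difference along the binary expansion of the elapsed time. Their schedule fits directly into the proof above.

\begin{thm}\label{thm:range}
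For $\eps\in(0,\sqrt\Gamma]$, the guarantee \eqref{eq:goal} can be met with probability at least $1-\delta$ using $\widetilde O(SA\Gamma^{1.5}/\eps)$ queries.
\end{thm}

\begin{proof}
Let $B=\lceil\log_2(2\Gamma)\rceil$. While the anchor is $w=v_k$, replace $\Est_n(v_t-w)$ by $\Delta_t$, where $\Delta_k=0$ and, for $t>k$,
\[
\Delta_t=\Delta_{t-b}+\Est_{10Bb}(v_t-v_{t-b}),\qquad b=\text{the largest power of $2$ dividing $t-k$}.
\]
Then $\Delta_t$ is a sum of at most $B$ estimates whose targets add up to $P(v_t-w)$. An estimate covering $b$ steps has an argument of norm at most $b\beta^k\le2b\beta^t$, so by \eqref{eq:est} it errs by at most $3\beta^t/(5B)$. The total is at most $\frac35\beta^t$, as in \eqref{eq:step}. There are still at most $2L$ calls to $\Est$, so the correctness proof is unchanged.

For each anchor, there are at most $B$ values of $b$, and each occurs at most $\Gamma/b$ times. The subscripts $10Bb$ therefore sum to at most $10B^2\Gamma\le B^2N$. There are $O(\log N)$ anchors, so the cost is $\widetilde O(SAN)$.
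\end{proof}

\subsection{Analysis of \AlgII}

Clipping also replaces monotonicity in the second algorithm of \cite{WSK}. As noted in \cite{Dor}, that algorithm needs a version of maximum finding \cite{DH} that tolerates superpositions of estimates.

\begin{thm}[Approximate maximum finding \cite{CdW}]\label{thm:max}
Suppose that a unitary, on input $a\in\As$, prepares a state whose measurement gives a number within $\tau$ of $y_a$ with probability at least $1-f'$. Then $O(\sqrt A\log(1/f))$ uses of it and its inverse find an $a$ with $y_a\ge\max_{a'}y_{a'}-2\tau$, except with probability $f+O(\log(1/f)\sqrt{Af'})$.
\end{thm}

Let $\B u=v(r+\gamma Pu)$ and $(\B^\pi u)[s]=(r+\gamma Pu)[s,\pi[s]]$. These are $\gamma$-contractions with fixed points $v^*$ and $v^\pi$. Put $\eta=\eps/(5\Gamma)$, $L=\lceil2\Gamma\ln(2/\eta)\rceil$ and $v_0=0$. For $t=0,\dots,L$, algorithm \AlgII\ finds a policy $\pi_t$ and a vector $z_t$ with
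\begin{equation}\label{eq:backup}
\norm{\B^{\pi_t}v_t-\B v_t}\le\eta,\qquad\norm{z_t-\B v_t}\le\eta,
\end{equation}
and sets $v_{t+1}=\clip(z_t;v_t,\beta^t)$. It outputs $\hat\pi=\pi_L$ and $\hat v=v_L-3\Gamma\eta$.

\begin{thm}[Correctness and complexity of \AlgII]\label{thm:second}
For $\eps\in(0,\Gamma]$, \AlgII\ can be run with $\widetilde O(S\sqrt A\,\Gamma^3/\eps)$ queries so that $v^*-\eps\le\hat v\le v^{\hat\pi}\le v^*$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Given \eqref{eq:backup}, Lemma~\ref{lem:clip} yields $\norm{\B v_L-v_L}\le2\eta$, and hence $\norm{\B^{\hat\pi}v_L-v_L}\le3\eta$. By contraction, $\norm{v_L-v^*}\le2\Gamma\eta$ and $\norm{v_L-v^{\hat\pi}}\le3\Gamma\eta$. This gives the stated inequalities.

To achieve \eqref{eq:backup}, note that $v_t+2\Gamma$ has entries in $[0,4\Gamma]$. So Theorem~\ref{thm:ae}, run coherently with $m=O(\Gamma/\eta)$, estimates $(r+\gamma Pv_t)[s,a]$ to within $\tau=\eta/3$. For each $s$, choose $\pi_t[s]$ by Theorem~\ref{thm:max}, and let $z_t[s]$ be one more estimate at that action. Take $f=\delta/(3S(L+1))$ and $f'=cf^4/A$ for a small constant $c$. The total failure probability is then at most $\delta$, and the cost is $O(LS\sqrt A\,(\Gamma/\eta)\log^2(A/f))$.
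\end{proof}

This matches the second upper bound of \cite{WSK} only up to logarithmic factors. Their Theorem~7 states one power of $\log(1/\delta)$, whereas we pay for amplifying each of the two nested subroutines.

\section{Lower Bounds}\label{sec:lower}

We use essentially the instances of \cite{WSK}, which go back to \cite{AMK}. A single adversary argument in the style of Ambainis \cite{Amb} replaces the counting, composition and direct-sum theorems used there. We do not revisit the classical lower bounds.

\begin{thm}\label{thm:lower}
Let $S,A\ge2$, $\Gamma\ge10$ and $\eps\in(0,\Gamma/4)$. A quantum algorithm that finds an $\eps$-optimal policy, or approximates $v^*$ or $q^*$ to within $\eps$, with probability at least $2/3$, makes $\Omega(S\sqrt A\,\Gamma^{1.5}/\eps)$ queries.
\end{thm}

\begin{proof}
An approximation of $q^*$ gives one of $v^*$, so we treat values and policies.

\emph{Instances.} One state $\bot$ is absorbing and earns nothing. At every other state, each action earns $1$, moves to $\bot$ with probability $x/(\Gamma-1)$, and otherwise stays. Repeating it has value $\Gamma/(1+x)$. An ordinary action has $x=x_0=2$ and value $\Gamma/3$. A marked action has $x=x_1=3/(1+7.5\eps/\Gamma)-1\in(0,2)$ and value $\Gamma/3+2.5\eps$.

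On the block $(s,a)$, let $\G$ prepare $\ket s$ by a fixed unitary and rotate it towards $\ket\bot$ by the angle $\theta_i=\arcsin\sqrt{x_i/(\Gamma-1)}$. Since $\sin^2\theta_0\le2/9$ and $x_0-x_1=O(\eps/\Gamma)$, we have $\theta:=\theta_0-\theta_1=O(\eps/\Gamma^{1.5})$.

In a random instance $y$, each $s\ne\bot$ independently has no marked action with probability $1/2$, and otherwise has one, chosen uniformly. Let $y^{s,0}$ be $y$ changed to have no mark at $s$, and let $y^{s,a}$ be $y$ changed to have its mark at $s$ on action $a$.

\emph{Progress.} Defer all measurements, and let $\psi(y)$ be the current state of the algorithm. With $a$ uniform, put
\[
W=\sum_{s\ne\bot}\E_{y,a}\,|\langle\psi(y^{s,0}),\psi(y^{s,a})\rangle|.
\]
Initially $W=S-1$. At the end, consider the event $\hat v[s]>\Gamma/3+\eps$, or $\hat\pi[s]=a$ for a policy. It has probability at least $2/3$ on $y^{s,a}$ and average probability at most $1/2$ on $y^{s,0}$. The average trace distance is thus at least $1/6$, and concavity gives $W\le(S-1)\sqrt{35/36}$.

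Only queries change $W$. Let $\Pi_{s,a}$ project the query register onto $(s,a)$, and let $\Pi_s=\sum_a\Pi_{s,a}$. The oracles for $y^{s,0}$ and $y^{s,a}$ differ only on that block, by at most $\theta$ in norm. So one query changes $W$ by at most
\begin{equation}\label{eq:progress}
\theta\sum_{s\ne\bot}\E_{y,a}\,\norm{\Pi_{s,a}\psi(y^{s,0})}_2\,\norm{\Pi_{s,a}\psi(y^{s,a})}_2.
\end{equation}
Each of $y^{s,0}$ and $y^{s,a}$ is distributed as $y$ conditioned on an event of probability $1/2$, and $\sum_s\norm{\Pi_s\psi(y)}_2^2\le1$. Moreover $y^{s,0}$ is independent of $a$. Hence
\[
\sum_{s\ne\bot}\E_{y,a}\norm{\Pi_{s,a}\psi(y^{s,0})}_2^2\le\frac2A,\qquad
\sum_{s\ne\bot}\E_{y,a}\norm{\Pi_{s,a}\psi(y^{s,a})}_2^2\le2.
\]
By Cauchy--Schwarz, \eqref{eq:progress} is at most $2\theta/\sqrt A$. So $\Omega(S\sqrt A/\theta)$ queries are needed.
\end{proof}

\paragraph{The bound stated for $q^*$.}
Theorem~8 of \cite{WSK} also asserts that $q^*$ requires $\Omega(SA\Gamma^{1.5}/\eps)$ queries for all $A\ge2$. This cannot hold. Compute $\hat v$ to accuracy $\eps/2$ by Theorem~\ref{thm:second}, and then estimate $r+\gamma P\hat v$ to accuracy $\eps/2$ by Lemma~\ref{lem:est}. This approximates $q^*$ with
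\[
\widetilde O\big(S\sqrt A\,\Gamma^3/\eps+SA\Gamma/\eps\big)
\]
queries. For $S=2$, $A=\Gamma^4$ and $\eps=1$, that is $\widetilde O(\Gamma^5)$, against an asserted $\Omega(\Gamma^{5.5})$.

The gap is in the reduction. In their instance $q^*[s,a]=1+\gamma p_av^*[s]$, where $p_a$ is the probability of staying at $s$. Two actions whose $p_a$ differ by $3\eps/\Gamma^2$ thus have $Q$-values within $3\eps/\Gamma$ of each other, and an $\eps$-approximation need not tell them apart. Their upper bounds are not affected.

\section{Conclusion}

The main theorem of \cite{WSK} follows from amplitude estimation, an observation about two intervals, and a telescoping sum. For constant $A$, Theorems~\ref{thm:range} and~\ref{thm:lower} match up to logarithmic factors wherever both apply. Two questions are not settled here.
\begin{enumerate}
\item Do $\widetilde O(SA\Gamma^{1.5}/\eps)$ queries suffice when $\eps$ is much larger than $\sqrt\Gamma$? That budget is less than one query per state--action pair per step of value iteration.
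\item Do $\widetilde O(S\sqrt A\,\Gamma^{1.5}/\eps)$ queries suffice for $v^*$ and $\pi^*$?
\end{enumerate}

\end{document}
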